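# Noisy Timing and Bounded Spiking on Syntax Trees Yield Exactly the Multiple Context-Free Languages

Claude

*Autonomous unpublished manuscript*

## Abstract

Turcu and Papadimitriou proposed that the brain orders the words of a sentence by sending activity down its syntax tree, using lock and unlock operations wherever timing alone would give the wrong order. We determine which word orders a mechanism of this kind can produce on sentences of unbounded length. We allow any event-driven finite-state cell at each node of the tree, with a bounded number of connections across each edge and of spikes on each connection. Spikes suffer independent integer delays. We ask only that each pair of words come out in the right order with probability at least $\frac12+\gamma$, for a fixed $\gamma>0$. We prove that if every sufficiently long delay has positive probability, however small, then any such mechanism can be replaced by an error-free grammar of locks and unlocks. The languages produced are then exactly the multiple context-free languages, the standard formalization of the mild context-sensitivity of human language. If instead the delays are bounded, by any constant, the same circuits can produce undecidable languages when silent leaves are allowed.

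## 1 Introduction

In "a man came in who was wearing a hat", the subject is spoken in two separate segments. Discontinuous phrases are common, and in Swiss German they take the language beyond context-free grammar [1]. Yet the number of segments in attested sentences is almost always very small [2]. Joshi [3] proposed that human languages are only *mildly context-sensitive*. The usual formal version of this proposal is the class of *multiple context-free languages* (MCFLs) [4]. These are also the languages of linear context-free rewriting systems [5] and of minimalist grammars [6, 7]. The class was found by studying sentences, and one would like to know why a brain should be confined to it.

Turcu and Papadimitriou [8] suggested that regularities of word order reflect the difficulty of implementing permutations in the brain. In their model, based on the Assembly Calculus [9], activity descends the syntax tree one level per time step. A leaf that would fire too early is *locked*, and is later *unlocked* by the preceding leaf. A leaf reached at the right moment needs neither operation. This saving explains the prevalence of subject-first orders, and their algorithms for the *Leaf Order Problem* exploit it on any given binary tree.

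A speaker, however, needs one mechanism for all sentences, and it must work with imperfect timing. Here we characterize what such a mechanism can do. We consider event-driven finite-state circuits laid out on the syntax tree, with bounded wiring, boundedly many spikes per connection, and independent random delays. If all long delays are possible, then *locks and unlocks can produce every word order that any such circuit produces reliably*, and the resulting languages are exactly the MCFLs. If the delays are bounded, races between spikes can verify arbitrary computations.

Within the Assembly Calculus, earlier work has characterized the context-free languages by a parsing automaton [10] and simulated the learning of basic word order [11]. Limits on grammatical power have been conjectured from brain anatomy [12], and mild non-projectivity has been linked statistically to memory load [13]. We know of no earlier derivation of the MCFLs from noisy timing.

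The closest mathematical results come from automata theory. Deterministic tree-walking transducers output exactly the MCFLs [14], as do tree-to-string maps definable in monadic second-order logic [15]. Bounded communication forces regularity in one-tape machines [16], and in asynchronous rings that must be correct under *every* schedule [17]. It does not do so in synchronous cellular automata [18]. Our circuits need only be right on *typical* schedules, which may be almost synchronous. In other models this relaxation is enough for Turing universality [19]. Rabin [20] and Maass and Orponen [21] proved that randomness or noise, together with an error margin, forces regularity. Their proofs rest on compactness of the space of behaviors, which is unavailable here because the intervals between spikes are unbounded. We use a statistical argument in its place.

## 2 The Model

**Syntax Trees** Nodes carry labels from a finite set. The label fixes the number of children, which is at most some $\alpha\ge2$. A leaf label either carries a word or is silent. A set of trees is *regular* if it is accepted by a finite deterministic bottom-up tree automaton, as the derivation trees of a context-free grammar are.

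A *linearization* is a regular set $\mathcal T$ of trees together with a linear order $\prec$ on the leaves of each $T\in\mathcal T$. Nothing is assumed about how the order depends on the tree. The *language* of the linearization consists of the word strings read in these orders.

**Circuits** A circuit places at each node a *cell*, with finitely many states, an initial state, and at most $r$ input and $r$ output *plugs*. Each edge of the tree has $r$ *tracks* in each direction. The *routing* at a node is a partial one-to-one map from its output plugs and entering tracks to its input plugs and leaving tracks. The cell and the routing depend only on the label.

The route from an output plug either reaches a dead end or reaches an input plug. In the second case it is called a *channel*. A channel may join distant nodes, or join a cell to itself.

At time $0$ the root receives a special starting spike. Whenever one or more spikes arrive at a cell, it takes a *step*: it changes state and fires some of its output plugs. The outcome may be random, with a law depending on the label, the state, and the set of plugs receiving spikes at that time. A cell does nothing between steps. Each output plug fires at most once, and the state records which have fired. Since $r$ is an arbitrary constant, this covers any bounded number of spikes per connection. A leaf is *spoken* when its cell first enters one of a designated set of states.

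**Noise** Each spike reaches the end of its channel after an independent delay, drawn from a distribution $D$ on the positive integers. We say that $D$ has a *full tail* if, for some $d_0\ge1$, it gives positive probability to every $d\ge d_0$. For example, a transmission may fail with probability $10^{-9}$ at each time step and be repeated until it succeeds.

A circuit *reliably implements* a linearization if there is $\gamma>0$ such that, for every $T\in\mathcal T$ and all leaves $x\prec y$ of $T$,
$$\Pr[x\text{ is spoken strictly before }y]\ \ge\ \tfrac12+\gamma. \tag{1}$$
This is a weak requirement, since a long sentence may almost surely contain errors.

The model of [8] has all delays equal to one. Its activations, locks and unlocks are spikes, and being locked is a state. A family of its schedules is a circuit in our sense whenever the connections are routed by the labels and boundedly many cross each edge.

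**Lock-and-Unlock Grammars** Such a grammar has finitely many *categories* $X$, each with a dimension $d(X)\ge1$. Some categories of dimension one are *initial*. A phrase of category $X$ consists of $d(X)$ nonempty lists of leaves, called *segments*.

A rule $X\to f$, where $f$ is a leaf label and $d(X)=1$, creates a segment with one leaf. A rule $X\to f(X_1,\dots,X_k)$ comes with a fixed *pattern*. The pattern concatenates the segments of the children, using each exactly once, into the $d(X)$ segments of the parent. Concatenating two segments means that the first leaf of the second stays locked until the last leaf of the first unlocks it.

A derivation from an initial category thus yields a tree and an order of its leaves. The grammar *defines* a linearization if it derives exactly the trees of $\mathcal T$, always with the prescribed order. These grammars are linear context-free rewriting systems [5], read as programs of locks and unlocks.

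## 3 Noisy Timing Forces Mild Context-Sensitivity

For distinct leaves $x,y$, write $(T,x,y)$ for the tree $T$ with the mark 1 on $x$ and the mark 2 on $y$. The *precedence set* of a linearization is $\mathcal M=\{(T,x,y):T\in\mathcal T,\ x\prec y\}$.

**Theorem:**

1. *Suppose that $D$ has a full tail. The following properties of a linearization are equivalent:*
   - *(a) some circuit reliably implements it;*
   - *(b) its precedence set is regular;*
   - *(c) some lock-and-unlock grammar defines it;*
   - *(d) some circuit produces it without error, whatever the delays.*
2. *If $D$ has a full tail, the languages of reliably implemented linearizations are exactly the MCFLs.*
3. *Suppose that $D$ has finite support. For every recursively enumerable language $L$, some circuit produces without error a linearization of binary trees whose language $K$ satisfies $\{w:01w\in K\}=L$. Here $0$ and $1$ are two additional words.*

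The main new statement is that (a) implies (b). The relation between (b), (c) and the MCFLs is essentially known [14, 15], and we include a direct proof.

Under a full tail, each reliably implemented linearization therefore has a constant bound on the number of segments of its phrases. Its language is semilinear and can be recognized in polynomial time [4].

The bound on segments does not follow from the bound on wiring alone. Take a sentence made of two long right-branching phrases. With unit delays, let activity descend each phrase at one level per two time steps, starting the second phrase one step late. The phrases are then spoken in alternation, word by word, without any communication between them. By Part (1), no circuit reliably implements this order under a full tail, however rare the long delays are.

## 4 A Statistical Argument

Fix a distribution $D$ with a full tail, a circuit satisfying Equation 1, and an automaton for $\mathcal T$. We show that a large part of a tree can, with probability bounded below, behave exactly like a smaller part. The noise is thus already imitating such replacements all over a large tree, and one real replacement can seldom be noticed.

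We sample all randomness in advance. The *noise* of a cell consists of a delay for each output plug, and an outcome for each combination of a state and a set of input plugs. All of these are independent. An input plug receives at most one spike, so no sampled value is used twice, and a cell other than the root takes at most $r$ steps.

### 4.1 Pieces and Types

A *piece* is a subtree, or a subtree from which one proper subtree has been removed, leaving a *hole*. Its size $|P|$ is its number of nodes.

**Lemma 1:** *For all $n$ and $M$, every sufficiently large piece contains $M$ disjoint pieces with sizes in $[n,\alpha n^2]$.*

**Proof:** Call a node *heavy* if it is an ancestor of the hole, or has at least $n$ descendants in the piece, counting itself. The heavy nodes form a tree. Group each heavy node with the subtrees of its non-heavy children. The groups partition the piece and have at most $\alpha n$ nodes each.

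If the heavy tree has more than $M$ leaves, then $M$ of them are not ancestors of the hole, and their groups are the required pieces. Otherwise, at most $2M$ heavy nodes fail to have exactly one heavy child. Deleting these and the parent of the hole leaves at most $2M+1$ paths. If the piece is large, one of these paths has at least $Mn$ nodes. Cut from it $M$ runs of $n$ nodes, and take the union of the groups along each run. ∎

A piece has at most two boundary edges, and so at most $4r$ boundary tracks. Follow the route through a boundary track inside the piece, going backwards if the track leaves the piece. It ends at a plug, at a dead end, or at another boundary track. The *routing pattern* records which case holds for each track, and in the last case which track is reached.

A cell owning a plug reached in this way is *exposed*, and an output plug reached in this way is an *exit*. There are at most $4r$ exposed cells and at most $2r$ exits. A channel whose whole route lies inside the piece is *internal*.

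An *untimed run* of a piece is a finite sequence of steps of its cells, starting from their initial states, in which each outcome has positive probability. Each step consumes a nonempty set of spikes addressed to its cell. Each of these is either an internal spike emitted earlier and still pending, or a spike on an entering boundary track not used before. A step is *visible* if it consumes or emits on a boundary track. The run is *at rest* when no internal spike is pending.

A *trace* of the run lists, for each visible step in turn, the boundary tracks on which it consumes and emits. Some entries may be *flagged*. A flag is permitted if the run is at rest at some moment after that step and before any further visible step. This is a version of the quiescent traces of concurrency theory [22]. A trace has at most $4r$ entries, so there are finitely many possible traces.

The *type* of a piece records:

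- whether it has a hole;
- the state it gives in the automaton for $\mathcal T$, as a function of the state at the hole if there is one;
- its routing pattern;
- the set of all traces of its untimed runs.

There are finitely many types. Choose $N$ such that every type has a representative with fewer than $N$ nodes. Replacing a piece by another of the same type preserves membership in $\mathcal T$.

### 4.2 Imitating a Smaller Piece

Define, in this order,
$$B=d_0(r\alpha N^2+1),\qquad \Delta=4rB,\qquad p=D\big([\Delta+d_0,\infty)\big)^{2r}>0,$$
and an integer $J$ with $(1-p)^J\le\gamma/2$. Put $n_{J+1}=N$. For $j=J,\dots,0$, use Lemma 1 to choose $n_j$ so that every piece of size at least $n_j$ contains $4r+1$ disjoint pieces with sizes in $[n_{j+1},\alpha n_{j+1}^2]$.

Call a piece $Q$ *standard* if $n_0\le|Q|\le\alpha n_0^2$. In each standard piece, fix nested pieces
$$Q=R_0\supseteq R_1\supseteq\dots\supseteq R_{J+1}=P$$
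such that $n_j\le|R_j|\le\alpha n_j^2$ and $R_{j+1}$ contains no exposed cell of $R_j$. This is possible because at each stage there are $4r+1$ disjoint candidates.

Let $P'$ have the same type as $P$ and fewer than $N$ nodes. Replacing $P$ by $P'$ turns $R_j$ into $R_j'$, and turns $Q$ into a strictly smaller piece $Q'$. Since $P$ and $P'$ have the same routing pattern, $R_j$ and $R'_j$ have the same exposed cells and the same exits for $j\le J$.

Call the noise of $Q'$ *good* if:

- (i) for some $j\in\{1,\dots,J\}$, every exit of $R'_j$ has delay at least $\Delta+d_0$; and
- (ii) every output plug in $Q'$ has delay at most $H$.

The sets of exits for different $j$ are disjoint, so (i) fails with probability at most $(1-p)^J$. Choose the constant $H$ so large that (ii) fails with probability at most $\gamma/2$ for every standard $Q$. Then
$$\Pr[\text{the noise of }Q'\text{ is good}]\ge1-\gamma. \tag{2}$$

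Now place $Q$ in any tree so that it does not contain the root. A *transcript* $b$ assigns an arrival time, possibly $\infty$, to each channel with exactly one end in $Q$. These channels are the same for $Q'$.

Run the cells of $Q$ and the channels among them on their own, supplying the incoming spikes at the times in $b$. Let $L_Q(b)$ be the probability that the outgoing spikes arrive at the times in $b$. Let $L'_Q(b)$ be the same probability for $Q'$, conditioned on good noise.

**Lemma 2:** *There is a constant $c>0$, independent of the standard piece $Q$, the surrounding tree and the transcript $b$, such that $L'_Q(b)>0$ implies $L_Q(b)\ge c$.*

**Proof:** Take a good noise value of positive probability under which $Q'$ produces $b$, and let $j$ be as in (i). We build a run of $Q$ with the same transcript by rescheduling steps, as in [23]. The cells of $R_j$ will wait while $P$ does its extra work, and the long delays at the exits will hide the wait.

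*A run of $P$.* List the steps of $P'$ by time, breaking ties arbitrarily. This is an untimed run. Let $s_1<\dots<s_m$ be the times of its visible steps, so that $m\le4r$. Put $A=rNH$.

By (ii), there are at most $A$ time steps after which some internal spike of $P'$ is pending. Hence, if $s_{i+1}-s_i>A$ or $i=m$, the run comes to rest after the visible steps of time $s_i$ and before any later visible step. For each such $i$, flag the last trace entry belonging to time $s_i$.

Since $P$ has the same type, it has an untimed run with this trace. Divide that run into consecutive *blocks* $1,\dots,m$. Block $i$ ends with the last visible step corresponding to time $s_i$, unless that entry is flagged, in which case it continues to the next moment of rest. No internal spike is pending after block $m$, and we stop there. If $m=0$, neither piece takes any step.

*The new schedule.* Keep the outcomes of all steps outside $P$, and assign times as follows.

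- Steps outside $R_j$ keep their times.
- A step in $R_j\setminus P$ moves from time $t$ to $w(t)=t+B\cdot|\{i:s_i\le t\}|$.
- The $\ell$-th step of block $i$ takes place at time $s_i+(i-1)B+\ell d_0$.

The map $w$ is strictly increasing, and $0\le w(t)-t\le\Delta$. Since $P$ takes at most $r\alpha N^2$ steps, block $i$ lies in the interval
$$[\,s_i+(i-1)B+d_0,\ \ s_i+iB-d_0\,]. \tag{3}$$
Thus each cell takes its steps in the intended order, at distinct times.

*The delays are possible.* Give each spike between two cells of $Q$ the delay that makes it arrive at the step which consumes it. A spike sent to a dead end may be given delay $d_0$. Recall that $P$ contains no exposed cell of $R_j$, so it exchanges spikes only with cells of $R_j$. The spikes with an end in $R_j$ fall into four cases.

1. A spike into $R_j\setminus P$ from a cell outside $P$ has its old delay plus a nonnegative multiple of $B$. This is either the old delay or at least $d_0$.
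2. A spike from $R_j$ to a cell outside $R_j$ starts at an exit. Its delay falls by at most $\Delta$, so by (i) it remains at least $d_0$.
3. A spike from $R_j\setminus P$ into block $i$ was sent at an old time $t<s_i$, and $w(t)<s_i+(i-1)B$. A spike from block $i$ into $R_j\setminus P$ arrived at an old time $t>s_i$, and $w(t)>s_i+iB$. By Equation 3, both delays are at least $d_0$.
4. A spike from $P$ to $P$, internal or not, goes from an earlier step of $P$ to a later one. These steps are at least $d_0$ apart.

So every delay is in the support of $D$. The exposed cells of $Q$ lie outside $R_j$, and we keep the delays of the spikes they send out of $Q$. The transcript is therefore still $b$.

*The delays are bounded.* Every step outside $P$, and every visible step of $P$, occurs between $0$ and $\Delta$ time steps after its counterpart in the old run. So spikes not internal to $P$ have delay at most $H+\Delta$. An internal spike is never pending across a gap with $s_{i+1}-s_i>A$, so its delay is at most $4rA+\Delta$.

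Let $\kappa$ be the least positive probability of an outcome of a step, or of a delay at most $H+4rA+\Delta$. We have prescribed at most $2r|Q|$ independent noise values, each of probability at least $\kappa$. By induction on time, they force the run just described. Hence $c=\kappa^{2r\alpha n_0^2}$ will do. ∎

### 4.3 Few Replacements Change the Order

The next lemma is related to the fact that few independent voters can be pivotal [24].

**Lemma 3:** *Let $x,y$ be distinct leaves of $T\in\mathcal T$. Let $Q_1,\dots,Q_M$ be disjoint standard pieces of $T$, none containing $x$, $y$ or the root. Let $T_i$ be $T$ with $Q_i$ replaced by $Q_i'$. Then the order of $x$ and $y$ in $T_i$ differs from their order in $T$ for at most $1/(c\gamma^2)$ indices $i$.*

**Proof:** Partition the cells into the parts $Q_1,\dots,Q_M$ and the rest. Let $b$ now list the arrival times on all channels between different parts. These channels are unaffected by the replacements.

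Fix the noise. Then $b$ is the actual list of arrival times if and only if each part, run on its own with the inputs in $b$, produces the outputs in $b$. The "if" direction follows by induction on time, because delays are positive.

Let $E$ be the event that $x$ is spoken strictly before $y$. It is determined by $b$ and the noise outside the pieces. The parts have independent noise, so
$$\Pr\nolimits_T[b]=L_0(b)\prod_iL_{Q_i}(b),\qquad \Pr\nolimits_T[b,E]=L_0^E(b)\prod_iL_{Q_i}(b), \tag{4}$$
where $L_0$ and $L_0^E$ concern only the remaining cells. If we replace any of the pieces and condition their noise to be good, Equation 4 holds with the corresponding factors changed to $L'_{Q_i}$.

Put $X_i=L'_{Q_i}(b)/L_{Q_i}(b)$, with $0/0=0$. By Lemma 2 this is well defined, and $0\le X_i\le1/c$. Summing Equation 4 over $b$, after one replacement and after two, gives
$$\mathbb E_T[X_i]=1,\qquad \mathbb E_T[X_iX_k]=1\quad(i\ne k).$$
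The variables $X_i-1$ are therefore orthogonal, and each has second moment at most $1/c$.

Let $\pi_i=\mathbb E_T[X_i\mathbf 1_E]$. This is the probability of $E$ in $T_i$ given good noise in $Q_i'$. Bessel's inequality gives
$$\sum_i\big(\pi_i-\Pr\nolimits_T[E]\big)^2=\sum_i\big(\mathbb E_T[(X_i-1)\mathbf 1_E]\big)^2\le\frac1c. \tag{5}$$

Each $T_i$ belongs to $\mathcal T$. If it orders $x$ and $y$ differently from $T$, then $|\Pr_{T_i}[E]-\Pr_T[E]|\ge2\gamma$ by Equation 1. Also $|\pi_i-\Pr_{T_i}[E]|\le\gamma$ by Equation 2. Each such index thus contributes at least $\gamma^2$ to Equation 5. ∎

## 5 The Leaf Order Problem for Whole Languages

**Proof of the Theorem:**

**(1)** *(a) implies (b).* A *context* $C$ is a tree with one hole, and $C[S]$ is the result of filling the hole with $S$. Say that $C$ *separates* two marked trees $S,S'$ if exactly one of $C[S],C[S']$ is in $\mathcal M$. By the Myhill–Nerode theorem for trees [25], $\mathcal M$ is regular if inseparability has finitely many classes.

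Call $S$ and $S'$ *similar* if they have the same state in the automaton for $\mathcal T$, ignoring marks, and agree on whether each mark occurs zero times, once, or more often. There are finitely many similarity classes. Fix an integer $M>3+2/(c\gamma^2)$. By Lemma 1, there is $n^*$ such that every context with at least $n^*$ nodes contains $M$ disjoint standard pieces.

Suppose that $S,S'$ are similar and separable, and let $C$ be a smallest context separating them. By similarity, both $C[S]$ and $C[S']$ are trees of $\mathcal T$ carrying each mark once. Suppose that $|C|\ge n^*$. Take $M$ disjoint standard pieces in $C$, and discard the at most three that contain the root or a mark.

Apply Lemma 3 once to $C[S]$ and once to $C[S']$. Some remaining piece $Q$ can be replaced by $Q'$ without changing the order of the marked leaves in either tree. This gives a smaller separating context, a contradiction.

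Thus the class of a tree is determined by its similarity class and its behavior in the finitely many contexts with fewer than $n^*$ nodes. Hence $\mathcal M$ is regular.

*(b) implies (c).* Take a complete deterministic automaton for $\mathcal M$ whose states also record the state of the automaton for $\mathcal T$. For a node $v$ of $T\in\mathcal T$, make the following definitions.

- $q_v$ is the state of the unmarked subtree at $v$.
- For a leaf $x$ below $v$, $q_v^1(x)$ and $q_v^2(x)$ are the states of that subtree with $x$ marked 1 and 2, respectively. $S_v$ is the set of all pairs $(q_v^1(x),q_v^2(x))$.
- $F_v$ is the set of states at $v$ that lead to acceptance when the rest of $T$ is unmarked.
- For a leaf $y$ not below $v$, $F_v(y)$ is the corresponding set when $y$ is marked 2. $\mathcal F_v$ is the family of all the sets $F_v(y)$.

The category of $v$ is $(q_v,S_v,F_v,\mathcal F_v)$, which takes finitely many values. Its segments are the maximal runs of consecutive leaves, in the order $\prec$, that lie below $v$.

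For $x$ below $v$ and $y$ not below $v$, we have $x\prec y$ exactly when $q^1_v(x)\in F_v(y)$. Put $\Phi(x)=\{F\in\mathcal F_v:q_v^1(x)\in F\}$. If $x\prec x'$ are both below $v$, then $\Phi(x)\supseteq\Phi(x')$, with equality exactly when no outside leaf lies between them. So the segments correspond to the distinct values of $\Phi$, ordered by reverse inclusion. The category therefore determines the number of segments, and also which segment contains a leaf with a given pair of states.

Now let $x,y$ lie below different children of $v$. To decide whether $x\prec y$, apply the transition at $v$ to the states of the children, with $x$ and $y$ marked, and test membership in $F_v$. The same transition computes $q^1_v(x)$. Hence the label of $v$ and the categories of $v$ and its children determine the order of all the children's segments, and the segment of $v$ containing each. This is a pattern.

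Take as rules all combinations that occur in trees of $\mathcal T$, and as initial categories those that occur at roots. Every tree of $\mathcal T$ is then derived with its order.

Conversely, $(q_v,S_v)$ is a function of the label and the same data for the children. The pair $(F,\mathcal F)$ of a child is a function of its position, the parent's label and pair $(F,\mathcal F)$, and the siblings' pairs $(q,S)$. At the root, $F$ is the accepting set and $\mathcal F$ is empty. So in any derivation the categories are the true ones, and the root state shows that the tree is in $\mathcal T$. The grammar defines the linearization.

*(c) implies (d).* A message from a finite set can be sent by firing one of finitely many channels. The circuit first makes four passes:

1. An activation wave descends the tree, and all leaves remain locked.
2. Each node reports to its parent the categories from which its subtree can be derived.
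3. A derivation is selected from the root down.
4. Acknowledgements return to the root.

The edge above a node of category $X$ has, for each $j\le d(X)$, a downward channel "unlock segment $j$" and an upward channel "segment $j$ is finished". An unlocked leaf is spoken and reports that it is finished. An internal node serves a segment by unlocking, one after another, the children's segments listed in its pattern, and then reports. The root serves its only segment. In this phase at most one spike is in flight at any time, so the delays cannot affect the order. No channel is used twice.

Finally, (d) implies (a) with $\gamma=\frac12$.

**(2)** A lock-and-unlock grammar is a multiple context-free grammar, so Part (1) gives one inclusion. For the other, every MCFL has a grammar in which each rule uses every component of every argument exactly once [4, Lemma 2.2]. Use its rules as labels. Give each occurrence of a word in a rule its own leaf child, and give each empty component a silent leaf child. The result is a lock-and-unlock grammar with one order for each tree and with the same language. Now apply Part (1).

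**(3)** Let all delays lie in $[1,\rho]$, and put $k=\rho+1$ and $m=k^2+1$. A *counter* is a tree with silent leaves in which each internal node has $m$ children, either all leaves or all internal. It is *perfect* if all its leaves have the same depth. We first show that races can compare the heights of perfect counters without error.

For $i\in\{1,\dots,m\}$, an *$i$-traversal* of a node is started by a spike from a caller. A leaf answers "done" at once. An internal node performs $k^2$ stages in succession. In the first stage it starts $i$-traversals of its children $i$ and $i+1\pmod m$ simultaneously, and waits until both are done. In each later stage it runs an $i$-traversal of one of the remaining children. It sends "early" to its caller after stage $k$, and "done" after stage $k^2$.

For a perfect counter of height $h$ and unit delays, let $u_h$ and $e_h$ be the times the caller waits for "done" and "early". Then
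$$u_0=2,\qquad u_h=k^2u_{h-1}+2,\qquad e_h=ku_{h-1}+2.$$
With delays in $[1,\rho]$, the waiting times are between $1$ and $\rho$ times these values. For $h,h'\ge1$ we have
$$\rho e_h\le(k^2-1)u_{h-1}<u_{h'}\quad\text{if }h\le h',\qquad\qquad e_h>ku_{h'}>\rho u_{h'}\quad\text{if }h>h'.$$
So if perfect counters of heights $h$ and $h'$ are started together, "early" from the first precedes "done" from the second exactly when $h\le h'$.

Let every node with internal children apply this test in the first stage of each traversal, and record an alarm if it fails. Run all $m$ traversals on a counter, using separate channels. A perfect counter raises no alarm. In an imperfect counter, take a lowest node whose subtree is imperfect. Its children are internal and perfect, and their heights are not all equal. Some child $i$ is then higher than child $i+1\pmod m$, and an alarm is raised.

Every recursively enumerable $L$ is accepted by a two-counter machine with one-way input [26]. Our trees have a root whose children are the leaves $0$ and $1$ and a *spine* of nodes labeled by instructions of this machine. The children of a spine node are a leaf carrying the letter read by its instruction (silent if there is none), two counters of height at least two, and the next spine node if there is one. Height $h$ represents the value $h-2$.

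We require that the instructions follow the finite control from start to acceptance, that the first two counters have height two, and that each zero test agrees with whether the height is two. These conditions define a regular set $\mathcal T$.

The circuit works down the spine. It checks that all counters are perfect and that successive values agree with the instructions. Equality of two heights takes two races. An increment is checked by comparing the old counter with the first child of the new one, and a decrement is checked symmetrically. The spine cell is joined by direct channels to the two nodes in each race, and each race uses fresh channels. Every node takes part in boundedly many traversals, and all traversals terminate.

The root then collects the alarms, including those from failed comparisons. Whatever the delays in $[1,\rho]$, there is no alarm exactly when the tree encodes an accepting computation. In that case the circuit speaks $01$, and otherwise it speaks $10$. It then speaks the remaining leaves from left to right. Thus $01w$ is produced exactly when $w\in L$.

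To obtain binary trees, expand each node into a fixed binary tree whose extra nodes only route channels. ∎

Silent leaves are not needed to escape the MCFLs in Part (3). Take $L$ undecidable and give the silent leaves a dummy word. The resulting language is not an MCFL, because MCFLs are decidable and are closed under homomorphisms [4].

## 6 Discussion

The model of Turcu and Papadimitriou orders words in two ways, by timing and by explicit unlocking. When all long delays are possible, timing can still save operations. The race between a subject and its verb phrase, on which their explanation of word order frequencies rests, is short and usually comes out right. But timing cannot reliably produce a linearization that is unavailable to locks and unlocks. Their two primitives are therefore complete for the circuits considered here, and the languages obtained are those that linguists had arrived at from other evidence.

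The theorem concerns sentences of unbounded length. Any orders on a finite set of trees can be implemented, and the constants in our proof are far too large to predict the number of segments in real sentences. The circuits are also an abstraction. Like [8], we take the syntax tree as given, and we do not derive the cells from random networks of neurons.

The bound on spikes matters. If channels could be reused freely, a cell could count out the height of its subtree one request at a time, and the checks in Part (3) would need no timing. Our proof also uses the independence of the delays and the absence of exact timers inside cells. We do not know whether Part (1) survives when cells have exact timers, when the number of spikes is bounded only in expectation, or when the support of $D$ is unbounded but has infinitely many gaps.

Some constructions, such as unbounded scrambling in German, have been argued to lie beyond linear context-free rewriting systems [27]. If speakers do command such constructions, then at least one of our assumptions fails for them. The most natural candidate is the bound on spikes. In that case the activity at some constituent would have to grow with the size of the construction, whereas nested and cross-serial orders need only bounded activity at each constituent.
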